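\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\VSTAT}{VSTAT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}

\title{On the Complexity of Learning Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Vempala, Wilmes and Xie proved that learning small one-hidden-layer sigmoid networks over logconcave inputs takes exponentially many Lipschitz statistical queries. We give a short proof of their theorem. When the label is a periodic function of a linear form, so is every query. We expand the query in a Fourier series and bound each term by a Bessel-type inequality. The argument needs no statistical dimension, soft indicators, packing of subsets or random perturbation of weights. It applies at every tolerance, including exponentially small ones, and a single explicit family of networks is hard for all the input distributions.
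\end{abstract}

\section{Introduction}

Suppose that data are labeled, without noise, by a small neural network (NN) with one hidden layer of smooth units, and that the input coordinates are independent and logconcave. Is this enough for a gradient method to learn the labels? Song, Vempala, Wilmes and Xie~\cite{SVWX} showed that it is not. Their lower bound holds for every algorithm that sees the data only through approximate averages of Lipschitz functions.

Their hard functions are easy to describe: a sum of coordinates is passed through a wave built from sigmoids. Their analysis is much longer. It introduces a statistical dimension for regression, proves that this dimension bounds query complexity, and estimates it through covariances of smoothed level sets of nearly periodic functions. We keep the wave and replace this analysis by one Fourier expansion.

\subsection{Statistical query algorithms}

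Let $D$ be a distribution on $\R$, let $x\sim D^n$, and let $f:\R^n\to[-1,1]$ be an unknown target. A \textbf{query} is a measurable function $h:\R^n\times[-1,1]\to[0,1]$. We call it \textbf{$\lambda$-Lipschitz} if $h(x,\cdot)$ is $\lambda$-Lipschitz for each $x$; no regularity in $x$ is required. With $p=\E h(x,f(x))$, the oracle $\VSTAT(t)$ of~\cite{FGRVX} may return any number within
\[
\max\left\{1/t,\ \sqrt{p(1-p)/t}\right\}
\]
of $p$. A statistical query (SQ) algorithm~\cite{Kearns} has access to $f$ only through this oracle. It may be adaptive and randomized, may know $D$, and has unlimited computing power.

The algorithm \textbf{learns a family $\mathcal C$ with advantage $\epsilon$} if, for every $f\in\mathcal C$ and every valid oracle, it outputs with probability at least $1/2$ a measurable function $g:\R^n\to\R$ such that
\[
\E\,(g(x)-f(x))^2\ \le\ \min_{c\in\R}\E\,(c-f(x))^2-\epsilon .
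\]

\subsection{Main result}

The sigmoid of sharpness $s$ is $\sigma(u)=1/(1+e^{-su})$. A one-hidden-layer NN applies $\sigma$ to each coordinate of $Ax+b$ and passes the results to an output sum gate, which may have a bias. The condition number of the weight matrix $A\in\R^{r\times n}$ is the ratio of its first singular value to its $\min\{r,n\}$-th.

Throughout, $d=\lfloor n/2\rfloor$. Our networks are indexed by the $2^d$ vectors
\[
\W=\{(a_1,-a_1,a_2,-a_2,\dots,a_d,-a_d): a\in\{-1,1\}^d\},
\]
with a final coordinate $0$ appended if $n$ is odd.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $t\ge16$ be integers, and let $\lambda,s\ge1$. There are an integer $M=O(s\sqrt n\log(\lambda t))$ and explicit one-hidden-layer NNs $F_w:\R^n\to[-M,M]$, $w\in\W$, each with at most $3M$ sigmoid units of sharpness $s$, an output sum gate, and a weight matrix of condition number $\poly(n,s,\lambda,t)$, such that the following holds.

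Let $D$ be any logconcave distribution on $\R$ of unit variance, and let $\gamma:\R\to[-1,1]$ be any $1$-Lipschitz map. If an SQ algorithm learns $\{\gamma\circ F_w:w\in\W\}$ over $D^n$ with advantage $1/\sqrt t$, using at most $q$ queries to $\VSTAT(t)$, all $\lambda$-Lipschitz, then
\[
q+1\ \ge\ \frac{(4/3)^{d/2}}{4\lambda t}.
\]
\end{theorem}

The map $\gamma$ only normalizes the range. Write $\clip(y)$ for the point of $[-1,1]$ nearest to $y$. Taking $\gamma(y)=\clip(y/M)$ gives the functions $F_w/M$. These are computed exactly by NNs with values in $[-1,1]$, and we obtain the main theorem of Song et al.~\cite[Theorem 1.1]{SVWX}.

\begin{corollary}\label{cor:main}
Let $n$ be larger than an absolute constant, let $\lambda,s\ge1$, and put $t=\lceil\lambda sn\rceil^5\ge s^2n$. The functions $F_w/M:\R^n\to[-1,1]$ are one-hidden-layer NNs with $O(s\sqrt n\log(\lambda sn))$ sigmoid units of sharpness $s$ and condition number $\poly(n,s,\lambda)$. Over i.i.d.\ inputs from any logconcave distribution of unit variance, learning them with advantage $1/\sqrt t$ requires at least
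\[
\left\lfloor 2^{n/60}/(\lambda s^2)\right\rfloor
\]
$\lambda$-Lipschitz queries to $\VSTAT(t)$. The same bound holds for the functions $\clip\circ F_w$. It also holds, for both families, with any smaller positive integer in place of $t$, such as $\lceil s^2n\rceil$.
\end{corollary}

Theorem~\ref{thm:main} allows much more accurate oracles as well. For $\lambda=\poly(n)$ and $t=2^{\lfloor n/20\rfloor}$, it gives a bound of $2^{\Omega(n)}$ queries for networks with $O(sn^{3/2})$ units.

\begin{remark}
Some normalization of the output is unavoidable. If $A$ has full rank and $r$ rows, with $2<r\le n$, then $x\mapsto Ax$ is onto. The sum of the $r$ sigmoids then ranges over an interval of length $r$, and cannot stay in $[-1,1]$. This point is not addressed in~\cite{SVWX}, where the effect of perturbing the weights is treated as uniformly small on $\R^n$. We therefore cover both scaling and clipping. Neither makes the problem vacuous. In Corollary~\ref{cor:main}, the clipped functions have variance $\Omega(1)$ and the scaled ones have variance much larger than $1/\sqrt t$ (Remark~\ref{rem:var}). When $M\ge n$, our $F_w$ already takes values in $[0,1]$ and needs no normalization.
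\end{remark}

\subsection{Related Work}

The theorem and the sigmoid wave are due to Song et al.~\cite{SVWX}, and we know of no other proof of the theorem in this generality. Vempala and Wilmes~\cite{VW} reuse its soft-indicator method for polynomials on the sphere. They also show that unrestricted queries can learn nondegenerate real-valued families, which explains the Lipschitz hypothesis.

The closest precedent for our method is the work of Shamir~\cite{Shamir}. He uses Fourier analysis of a periodic target to show that the gradient of the squared loss hardly depends on the hidden direction, when the input density has a concentrated Fourier transform. That argument in turn follows the SQ lower bound for parities of Blum et al.~\cite{BFJKMR}. Related gradient bounds appear in~\cite{SSS,TTPBA}, the latter through a Bessel-type inequality of Boas and Bellman. The version we use, in terms of row sums of a Gram matrix, is Bombieri's~\cite{Bombieri}. What we add is to expand the whole query in place of the target, and to choose the weight vectors so that the Gram matrix factors over coordinates.

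Answering queries from a fixed reference distribution is a standard device~\cite{Kearns,FGRVX}. Sz\"or\'enyi~\cite{Szorenyi} gave short proofs of the classical SQ bounds. Direct estimates for a single query, without a statistical dimension, appear for example in Diakonikolas, Kane, Ren and Sun~\cite{DKRS}.

Other lower bounds for NNs and periodic functions concern different settings. For Gaussian inputs, there are bounds against correlational queries for one hidden layer~\cite{GGJKK,DKKZ}, and against general queries for two hidden layers~\cite{CGKM} and for periodic neurons~\cite{DKRS,DPLB}. Periodic neurons are also hard under lattice assumptions in the presence of noise~\cite{SZB}, and hard for plain stochastic gradient descent~\cite{BS}. We use none of these results.

\subsection{Proof ideas}

Suppose the label is $\phi(w\cdot x)$, where $\phi$ has period $2\pi/\omega$. For any query $h$ we can write
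\[
h(x,\phi(w\cdot x))=\sum_{k\in\Z}c_k(x)\,e^{\ii k\omega\, w\cdot x},
\]
where the coefficients $c_k$ do not depend on $w$. The oracle answers with $\E c_0(x)$, which reveals nothing about $w$. For each $k\ne0$, the functions $e^{\ii k\omega w\cdot x}$, $w\in\W$, are nearly orthogonal, so $c_k$ has exponentially small correlation with a typical one. The Lipschitz hypothesis lets us sum over $k$. Hence the answer is valid for almost all $w$. The loss of the final hypothesis is treated as one more query.

\section{The complexity of learning smooth one-layer networks}

The theorem rests on two lemmas. In both, $D$ is logconcave with unit variance and $x\sim D^n$. We write $\E_w$ for the uniform average over $\W$, and $U$ for a uniform point of $[0,4/s]$ independent of $x$.

The first lemma says that a Lipschitz query cannot tell a periodic label from a label independent of $x$.

\begin{lemma}\label{lem:query}
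Let $\phi:\R\to\R$ be $(s/2)$-Lipschitz with period $4/s$. Let $h:\R^n\times\R\to\R$ be bounded, measurable, and $\lambda$-Lipschitz in its last argument. Then
\[
\E_w\bigl|\E h(x,\phi(w\cdot x))-\E h(x,\phi(U))\bigr|\ \le\ \lambda\,(3/4)^{d/2}.
\]
\end{lemma}

The second says that small networks approximate such labels.

\begin{lemma}\label{lem:net}
There are an $(s/2)$-Lipschitz function $\phi:\R\to[0,1]$ of period $4/s$, and networks $F_w$ with the range, size and condition number stated in Theorem~\ref{thm:main}, such that for every $D$ and every $w\in\W$,
\[
\E\,|F_w(x)-\phi(w\cdot x)|\ \le\ \frac1{2\lambda t}.
\]
\end{lemma}

We use three standard facts about logconcave distributions on $\R$; see~\cite[Section 5]{LV}.
\begin{enumerate}
\item[(L1)] A logconcave density of unit variance is bounded by $1$.
\item[(L2)] A sum of independent logconcave random variables is logconcave.
\item[(L3)] If $Z$ is logconcave, $\E Z^2\le\rho^2$ and $R>1$, then $\Pr(|Z|>R\rho)\le e^{1-R}$.
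\end{enumerate}

\section{Complete proof of Theorem~\ref{thm:main}}

\subsection{Queries with periodic labels}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Put $\omega=\pi s/2$ and $\chi_{k,w}(x)=e^{\ii k\omega\,w\cdot x}$. Norms of functions of $x$ are taken in $L^2(D^n)$.

\emph{Near orthogonality.} By (L1), the density $p$ of $D$ satisfies $p(u)=\int_0^1\mathbf 1\{p(u)>y\}\,dy$. Each set $\{p>y\}$ with $y>0$ is a bounded interval, and the integral of $e^{\ii\xi u}$ over an interval has modulus at most $2/|\xi|$. Therefore
\begin{equation}\label{eq:char}
|\E e^{\ii\xi x_1}|\le 2/|\xi|\qquad(\xi\neq0).
\end{equation}
Fix $k\ne0$. If $w,w'\in\W$ differ in $j$ of the $d$ pairs of coordinates, then $w-w'$ has $2j$ entries equal to $\pm2$, and its other entries vanish. By independence and \eqref{eq:char} with $\xi=\pm\pi sk$,
\[
|\E\chi_{k,w}\overline{\chi_{k,w'}}|\le(2/\pi)^{2j}\le2^{-j}.
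\]
So the Gram matrix of $(\chi_{k,w})_{w\in\W}$ has absolute row sums, and hence operator norm, at most $\sum_j\binom dj2^{-j}=(3/2)^d$. This operator norm is the squared norm of the map $b\mapsto\sum_wb_w\chi_{k,w}$, and of its adjoint. Thus $\sum_w|\E c\chi_{k,w}|^2\le(3/2)^d\|c\|^2$ for every $c\in L^2(D^n)$. Dividing by $|\W|=2^d$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:bessel}
\E_w|\E c\chi_{k,w}|\le(3/4)^{d/2}\|c\|.
\end{equation}

\emph{Expanding the query.} For each $x$, the function $u\mapsto h(x,\phi(u))$ has period $2\pi/\omega$ and is $(\lambda s/2)$-Lipschitz. Let $c_k(x)=\E_U[h(x,\phi(U))e^{-\ii k\omega U}]$ be its Fourier coefficients. Parseval's identity for its derivative gives
\[
\sum_k k^2|c_k(x)|^2\le\left(\frac{\lambda s}{2\omega}\right)^2=\frac{\lambda^2}{\pi^2}.
\]
Taking expectations gives the same bound for $\sum_kk^2\|c_k\|^2$. Since $\sum_{k\ne0}k^{-2}=\pi^2/3$, Cauchy--Schwarz yields
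\begin{equation}\label{eq:coef}
\sum_{k\ne0}|c_k(x)|\le\lambda\qquad\text{and}\qquad\sum_{k\ne0}\|c_k\|\le\lambda.
\end{equation}
By the first bound, the Fourier series converges to $h(x,\phi(u))$ for every $u$, and after substituting $u=w\cdot x$ we may take expectations term by term:
\begin{equation}\label{eq:expand}
\E h(x,\phi(w\cdot x))-\E h(x,\phi(U))=\sum_{k\ne0}\E c_k\chi_{k,w}.
\end{equation}
Take absolute values, average over $w$, and apply \eqref{eq:bessel} and the second bound in \eqref{eq:coef}.
\end{proof}

\subsection{Periodic functions from sigmoid units}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Set
\[
\delta=\frac1{4\lambda t},\qquad m=\lceil s\sqrt n\,\ln(e/\delta)\rceil,\qquad M=4m+2,\qquad \eta=\frac{\delta}{Ms}.
\]

\emph{The wave.} The sigmoid is the distribution function of a logistic random variable $L$, which is logconcave with mean $0$ and variance $\pi^2/(3s^2)\le4$. Take $L$ independent of $x$. Let $I_k=[(4k-1)/s,(4k+1)/s]$ and $B=\bigcup_{k\in\Z}I_k$, and define
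\[
\phi(u)=\Pr(u-L\in B),\qquad \phi_m(u)=\Pr\Bigl(u-L\in\bigcup_{|k|\le m}I_k\Bigr).
\]
The function $\phi=\mathbf 1_B*\sigma'$ has period $4/s$, and $|\phi'|\le\int|\sigma''|=s/2$. The endpoints of $I_{-m},\dots,I_m$ are the numbers $b_j=(2j-M-1)/s$ for $1\le j\le M$, so
\[
\phi_m(u)=\sum_{j=1}^M(-1)^{j+1}\sigma(u-b_j).
\]
The omitted intervals lie outside $[-M/s,M/s]$. The variable $Z=w\cdot x-L$ is logconcave by (L2). It has mean $0$, whatever the mean of $D$, because the entries of $w$ sum to $0$. So $\E Z^2\le n+4\le4n$. As $M/s\ge2\sqrt n\ln(e/\delta)$, (L3) gives
\begin{equation}\label{eq:trunc}
\E|\phi(w\cdot x)-\phi_m(w\cdot x)|\le\Pr(|Z|>M/s)\le\delta.
\end{equation}

\emph{The networks.} The network $\phi_m(w\cdot x)$ has a weight matrix of rank one. It remains to make this matrix well conditioned while changing the function by at most $\delta$ in expectation.

If $M\ge n$, add $2n$ units that cancel:
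\[
F_w(x)=\phi_m(w\cdot x)+\sum_{j=1}^n\bigl(\sigma(x_j)+\sigma(-x_j)-1\bigr).
\]
The function is unchanged. The weight matrix satisfies $A^{\mathsf T}A=Mww^{\mathsf T}+2I$, so its condition number is at most $\sqrt{1+Mn/2}$.

If $M<n$, put
\[
F_w(x)=\sum_{j=1}^M(-1)^{j+1}\sigma\bigl(w\cdot x+\eta(x_j-x_n)-b_j\bigr).
\]
Since $\sigma$ is $(s/4)$-Lipschitz and $\E|x_j-x_n|\le\sqrt2$, we have $\E|F_w(x)-\phi_m(w\cdot x)|\le Ms\eta=\delta$. The first $M$ columns of $A$ form the matrix $\eta I+N$, where every row of $N$ is $(w_1,\dots,w_M)$. As $M$ is even, this row sums to $0$, so $N^2=0$. Hence
\[
\|(\eta I+N)^{-1}\|=\|\eta^{-1}I-\eta^{-2}N\|\le 2M/\eta^2,
\]
and the $M$-th singular value of $A$ is at least $\eta^2/(2M)$. The entries of $A$ have modulus at most $2$, so $\|A\|\le2n$. The condition number is therefore at most $4n^2/\eta^2=\poly(n,s,\lambda,t)$.

In both cases $|F_w|\le M$, there are at most $3M$ units, and \eqref{eq:trunc} gives a total error of at most $2\delta=1/(2\lambda t)$. Finally, the identity $-\sigma(z)=\sigma(-z)-1$ makes every output weight equal to $1$. It changes only the signs of rows of $A$, which does not affect the singular values.
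\end{proof}

\subsection{Proof of Main Theorem and Corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\phi$ and $F_w$ from Lemma~\ref{lem:net}. Write $f_w=\gamma\circ F_w$ and $Y=\gamma(\phi(U))$, so that $Y$ is independent of $x$. For a bounded measurable $h:\R^n\times[-1,1]\to\R$ that is $\lambda$-Lipschitz in its last argument, let $v(h)=\E h(x,Y)$. Say that $h$ \emph{detects} $w$ if
\[
|\E h(x,f_w(x))-v(h)|\ge1/t .
\]
By Lemma~\ref{lem:net}, replacing $f_w(x)$ by $\gamma(\phi(w\cdot x))$ changes the expectation by at most $1/(2t)$. So Lemma~\ref{lem:query}, applied to $h(x,\gamma(y))$, and Markov's inequality show that $h$ detects at most a fraction
\[
\beta=2\lambda t\,(3/4)^{d/2}
\]
of $\W$.

For the target $f_w$, let the oracle answer $v(h)$ unless $h$ detects $w$, and answer exactly otherwise. This is a valid $\VSTAT(t)$ oracle. Fix the random bits of the algorithm, and run it with the answer $v(h)$ to every query $h$. (If it attempts more than $q$ queries, stop it and output $0$.) This run produces at most $q$ queries and a hypothesis $g$, none of which depends on $w$. It is the actual run for every $w$ that none of these queries detects.

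We may assume $|g|\le1$, since clipping $g$ cannot increase its error. Let $\mu=\E Y$ and
\[
h^*(x,y)=\tfrac14\bigl[(g(x)-y)^2-(\mu-y)^2\bigr].
\]
This function is $1$-Lipschitz in $y$, and independence gives $v(h^*)=\frac14\E(g(x)-\mu)^2\ge0$. If $h^*$ does not detect $w$, then
\[
\E(g(x)-f_w(x))^2-\E(\mu-f_w(x))^2>-4/t\ge-1/\sqrt t,
\]
so $g$ does not have advantage $1/\sqrt t$.

Thus the algorithm succeeds only for those $w$ detected by $h^*$ or by one of the queries, and these form at most a fraction $(q+1)\beta$ of $\W$. Averaging over the random bits gives $(q+1)\beta\ge1/2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{thm:main} with $\gamma(y)=\clip(y/M)$ or $\gamma=\clip$. Since $t\le32(\lambda sn)^5$, the size and condition number are as stated. Since $(4/3)^{1/4}>2^{1/10}$, for large $n$ we have
\[
(q+1)^6\ge q+1\ge\frac{(4/3)^{(n-1)/4}}{128\,n^5\lambda^6s^5}>\frac{2^{n/10}}{(\lambda s^2)^6}.
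\]
Take sixth roots. Decreasing $t$ only weakens the oracle and increases the required advantage, so the bound persists.
\end{proof}

\begin{remark}\label{rem:var}
We check that the targets in Corollary~\ref{cor:main} are far from constant; this is not needed for the lower bound. The function $\phi=\mathbf 1_B*\sigma'$ is not constant, because the Fourier transform of the logistic density has no zeros. By scaling, $v_0=\Var\phi(U)>0$ does not depend on $s$.

The variable $w\cdot x$ is logconcave with variance $2d$, so \eqref{eq:char}, rescaled, gives $|\E\chi_{k,w}|=O(1/\sqrt n)$ for $k\ne0$. Apply \eqref{eq:coef} and \eqref{eq:expand} to $h=\clip(y)$ and $h=\clip(y)^2$, whose coefficients $c_k$ are constants. This gives $\Var\phi(w\cdot x)=v_0+O(1/\sqrt n)$. By Lemma~\ref{lem:net}, $\Var(\clip\circ F_w)\ge v_0/2$ for large $n$. Clipping cannot increase variance, so $\Var(F_w/M)\ge v_0/(2M^2)$, while $M^2=o(\sqrt t)$ for $t=\lceil\lambda sn\rceil^5$. In both families, then, the target itself has far more than the required advantage.
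\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BS} D.~Barzilai and O.~Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem{Bombieri} E.~Bombieri. A note on the large sieve. \emph{Acta Arithmetica} 18:401--404, 1971.

\bibitem{CGKM} S.~Chen, A.~Gollakota, A.~Klivans and R.~Meka. Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258, 2022.

\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

\bibitem{DKKZ} I.~Diakonikolas, D.~Kane, V.~Kontonis and N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. arXiv:2006.12476, 2020.

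\bibitem{DKRS} I.~Diakonikolas, D.~Kane, L.~Ren and Y.~Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. arXiv:2403.04744, 2024.

\bibitem{FGRVX} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. In \emph{STOC}, 2013.

\bibitem{GGJKK} S.~Goel, A.~Gollakota, Z.~Jin, S.~Karmalkar and A.~Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. In \emph{ICML}, 2020. arXiv:2006.12011.

\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM} 45(6):983--1006, 1998.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms} 30(3):307--358, 2007.

\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir and S.~Shammah. Failures of gradient-based deep learning. In \emph{ICML}, 2017.

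\bibitem{Shamir} O.~Shamir. Distribution-specific hardness of learning neural networks. \emph{Journal of Machine Learning Research} 19(32):1--29, 2018. arXiv:1609.01037.

\bibitem{SVWX} L.~Song, S.~Vempala, J.~Wilmes and B.~Xie. On the complexity of learning neural networks. In \emph{NIPS}, 2017. arXiv:1707.04615.

\bibitem{SZB} M.~J.~Song, I.~Zadik and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. In \emph{NeurIPS}, 2021.

\bibitem{Szorenyi} B.~Sz\"or\'enyi. Characterizing statistical query learning: simplified notions and proofs. In \emph{ALT}, 2009.

\bibitem{TTPBA} R.~Takhanov et al. Gradient descent fails to learn high-frequency functions and modular arithmetic. arXiv:2310.12660, 2023.

\bibitem{VW} S.~Vempala and J.~Wilmes. Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. In \emph{COLT}, 2019. arXiv:1805.02677.

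\end{thebibliography}

\end{document}
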